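# The Black-Box Price of Classification Noise Is Essentially Quadratic

Claude

*Autonomous unpublished manuscript*

**Abstract**

Decatur, Goldreich and Ron showed that, if one-way functions exist, random classification noise can almost square the number of examples needed for polynomial-time learning. Their other gaps can be made any polynomial, but this one stops at the square. In particular, it does not yield a class that is efficiently learnable without noise and not efficiently learnable with noise.

We show that no relativizing proof can go further. Relative to an oracle under which one-way functions and trapdoor permutations exist, the following holds for every constant $\alpha>0$. Any polynomial-time learner that reaches error $\epsilon$ from $m$ clean examples can be replaced by one that reaches error $4\epsilon$, in polynomial time, from $O(m^{2+\alpha}\log(1/\epsilon)/\gamma^2)$ examples with known noise rate $\frac12-\gamma$. The targets and distributions are arbitrary and may depend on the entire oracle. The exponent 2 is optimal. The proof rests on an unconditional theorem about query complexity: the acceptance probability of any sample-based algorithm can be estimated from almost quadratically many noisy examples and polynomially many queries to the ideal primitives that it uses.

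KEYWORDS: Computational Learning Theory, Classification Noise, Black-Box Separations, Random Oracles, Correlation Rounding.

## 1 Introduction

**Perspective and Motivation.** In the classification noise model of Angluin and Laird [AL88], each label is flipped independently with probability $\eta=\frac12-\gamma$. For a learner with unlimited time this is a mild nuisance, which costs a factor of about $1/\gamma^2$ in the sample size [Lai88]. For a polynomial-time learner the cost is much less clear. Statistical query algorithms tolerate noise [Kea98]. On the other hand, parities are easy to learn from clean examples and are believed to be hard to learn from noisy ones (cf. [BKW03]).

That belief concerns one algebraic problem. Many other separations in learning theory follow from the mere existence of one-way functions, so it is natural to ask how expensive noise can be made under such an assumption.

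Decatur, Goldreich and Ron [DGR] gave an answer in terms of *computational sample complexity* (CSC), the number of examples needed by a polynomial-time learner. From any one-way function they constructed, for every $d\ge2$, a class whose CSC under the uniform distribution is $\Theta(n^d/\epsilon)$ without noise and $\Theta(n^{2d-2}/\epsilon^2\gamma^2)$ with noise, for $\gamma\le\frac14$ [DGR, Theorem 1.3]. This result differs from their others. They can make CSC an arbitrarily high power of the information-theoretic sample complexity, or of the computational query complexity. Yet at a constant noise rate, their noisy CSC never exceeds the square of their noise-free CSC.

Later work obtained gaps for simpler classes [Ser00] and from worst-case assumptions [BKST25]. One-way functions were also used to separate two models of adversarial noise [BHMS25]. We know of no construction from one-way functions, or from general trapdoor permutations, that passes the square. In this work we prove that no relativizing construction does.

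**Summary of our results.** Examples are labeled $n$-bit strings. A polynomial-time learner runs in time $\mathrm{poly}(n,1/\epsilon,1/\gamma)$ and outputs a hypothesis, in any representation, that can be evaluated in such time. Its sample size is determined by its parameters. It *achieves error $\epsilon$* on a target and a distribution if, with probability at least $9/10$, its hypothesis has error at most $\epsilon$. We take $\epsilon,\gamma\le\frac12$ to be reciprocals of integers, and both are given to the learner.

Throughout, $O$ is a randomly chosen oracle consisting of a random function and an ideal trapdoor permutation (see Section 2).

**Theorem 1.1** (removing noise): *There is a fixed set $B\subseteq\{0,1\}^*$ such that, with probability 1 over $O$, the following hold relative to $(O,B)$.*

1. *Trapdoor permutations, and hence one-way functions, exist.*
2. *Let $\alpha>0$, and let $L$ be a polynomial-time learner that uses $m(n,\epsilon)\ge1$ noise-free examples. Then there is a polynomial-time learner $L'$ that uses*
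$$O\!\left(\frac{m(n,\epsilon)^{2+\alpha}\,\log(1/\epsilon)}{\gamma^2}\right)$$
*examples with noise rate $\frac12-\gamma$, and achieves error $4\epsilon$ on every target and distribution on which $L$ achieves error $\epsilon$.*

The sample bound involves neither the running time of $L$ nor, except through $m$, the length of the examples. Its exponent cannot be lowered, as a stripped-down version of the construction of [DGR] shows.

**Theorem 1.2** (tightness, following [DGR]): *For every fixed $B$, with probability 1 over $O$, the following holds relative to $(O,B)$. For every integer $d\ge1$ there is a class of polynomial-size oracle circuits such that, under the uniform distribution and for all sufficiently large $n$:*

1. *a polynomial-time learner achieves error $0$ from $O(n^{d+1}\log n)$ noise-free examples;*
2. *for every fixed $\gamma\le\frac14$, any polynomial-time learner needs more than $n^{2d+1}/100\gamma^2$ noisy examples to achieve error $\frac18$.*

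**Corollary 1.3** (limits of generic assumptions): *No relativizing proof can derive, from one-way functions or from trapdoor permutations, a class that is learnable in polynomial time without noise but not with classification noise. The supremum of the exponents by which such proofs can make constant noise raise the computational sample complexity, allowing a factor of 4 in a constant error parameter, is exactly 2.*

Fully black-box constructions relativize [RTV04], so the corollary applies to them.

Theorem 1.1 follows from a statement that is not specific to learning. An *$(n,m,T)$-test* is a randomized procedure $A$ that receives $m$ labeled $n$-bit strings, makes at most $T$ queries of size at most $T$ to $O$, and accepts or rejects. Its computation is otherwise unrestricted. For a distribution $P$ on $\{0,1\}^n\times\{0,1\}$, let $\mathrm{acc}(O,P)$ be the probability that $A^O$ accepts $m$ independent examples from $P$.

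**Theorem 1.4** (simulation): *For every $\delta>0$ there is a constant $C$ with the following property. Let $A$ be an $(n,m,T)$-test, let $8\le\lambda\le m$, let $\kappa\ge1$, and let $0<\gamma\le\frac12$. Then there is a randomized procedure, of unrestricted computation, that uses at most*
$$\frac{C\lambda^2m^2\log^2m}{\gamma^2}\ \text{ noisy examples}\qquad\text{and}\qquad\left(\frac{nmT\kappa}{\gamma}\right)^{C\log m/\log\lambda}\ \text{queries}.$$
*For all but a $2^{-\kappa}$ fraction of the oracles $O$, and for every $P$, its output differs from $\mathrm{acc}(O,P)$ by at most $\delta$ in expectation.*

Taking $\lambda$ to be a small power of $m$ gives polynomially many queries. Taking $\lambda=8$ gives $O(m^2\log^2m/\gamma^2)$ examples and quasi-polynomially many queries.

**Scope of the results.** The guarantee of Theorem 1.1 holds for each target and distribution separately. It therefore covers both the fixed-distribution setting of [DGR] and distribution-free learning. The distribution need not be samplable, which is a real distinction in the presence of a random oracle [BKLST25].

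The oracle $B$ performs computations that we do not know how to do efficiently. We do not expect the unrelativized form of Theorem 1.1 to hold, since it would give an efficient algorithm for noisy parities. The theorem shows that the hardness of noise, if it exists, has a source that black-box use of these primitives cannot supply.

**Techniques.** With clean labels, a learner may decode a secret and use it as an oracle query. With noisy labels we must find such queries in another way. We follow the approach of Impagliazzo and Rudich [IR89], in the form given by Barak and Mahmoody [BM09], and ask every query that has a noticeable conditional probability of being important. The remaining queries can be answered at random, by an entropy argument of the kind used for random oracles with auxiliary input [Unr07, CDGS18].

The main difficulty is adaptivity. Each oracle answer may expose new structure in the labels, which leads to another secret, and this may repeat $T$ times. A fresh sample for each repetition would make the sample size depend on $T$. If instead we reuse the sample, then what we know about the oracle depends on the noise.

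We overcome this by revealing the noisy labels one at a time, until a random set of somewhat more than $m$ clean labels is nearly independent given all that we know. The analysis is a variant of the pinning, or correlation rounding, lemma [Mon08, RT12]; see [EM22] for a version with noisy observations. Its potential function is an entropy, so arbitrary oracle answers may be interleaved with the labels. The usual potential would require about $m^3$ examples. We reach $m^2$ by keeping a separate potential for each level of uncertainty about a label.

A second lemma shows that about $\lambda m$ clean labels suffice to list any query of inverse-polynomial probability. It is in the spirit of reverse hypercontractivity [MOS13] and is proved by a direct coupling. Together, the two lemmas imply that a clean run is unlikely to make an important query that we have missed. All this assumes a known prior on oracles and distributions, which we remove by the minimax theorem.

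The closest black-box separations that we know of concern pseudorandom codes [GGW25, DMR25]. They show that ideal primitives cannot provide a certain kind of robustness to noise. Here the question is whether they can provide sensitivity to noise.

**Organization.** Section 2 defines the oracle. Section 3 contains three lemmas that do not mention oracles and can be read on their own. Theorems 1.4, 1.1 and 1.2 are proved in Sections 4, 5 and 6, respectively.

## 2 Cryptographic Tools

### 2.1 The Ideal Primitives

The oracle $O$ is made of the following independent, uniformly chosen objects:

- a function $\mathsf{Hash}:\{0,1\}^*\to\{0,1\}$;
- for each $\ell$, a permutation $\mathsf{Gen}$ of $\{0,1\}^\ell$, which maps secret keys to public keys;
- for each $\ell$ and each public key $v\in\{0,1\}^\ell$, a permutation $\mathsf{Enc}(v,\cdot)$ of $\{0,1\}^\ell$.

It evaluates these functions, and answers a query $\mathsf{Dec}(k,c)$ with the $u$ satisfying $\mathsf{Enc}(\mathsf{Gen}(k),u)=c$. The *size* of a query is the length of its input for $\mathsf{Hash}$, and $\ell$ otherwise. We denote the distribution of $O$ by $\mathcal O$.

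**Fact 2.1** (cf. [IR89, GKMRV00]): *For every fixed $B$, with probability 1 over $O$, the triple $(\mathsf{Gen},\mathsf{Enc},\mathsf{Dec})$ is a trapdoor permutation secure against probabilistic polynomial-time machines with access to $(O,B)$.*

Indeed, an inverter with $q$ queries must guess the secret key or the preimage, which has probability $O((q+1)2^{-\ell})$. The fact follows from Markov's inequality and the Borel–Cantelli Lemma, applied to each of the countably many machines.

### 2.2 Locality

We assume that every procedure asks $\mathsf{Gen}(k)$ before it asks $\mathsf{Dec}(k,\cdot)$. This at most doubles the number of queries. Each query then reads one *entry*, of the form $\mathsf{Hash}(z)=b$, or $\mathsf{Gen}(k)=v$, or $\mathsf{Enc}(v,u)=c$. For a given $O$, each entry is read by at most two different queries.

For a set $K$ of entries, $\mathcal O|K$ is the distribution $\mathcal O$ conditioned on $K$. Under it, the answer to a new permutation query is uniform among the values not yet used.

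Let $K$ and $R$ be sets of entries that are consistent with each other. Define $Z(K,R)$ to consist of:

- the $\mathsf{Hash}$, $\mathsf{Gen}$ and $\mathsf{Enc}$ queries that read an entry of $R\setminus K$;
- the queries $\mathsf{Dec}(k,c)$ that read such an entry and for which the entry of $\mathsf{Gen}(k)$ is in $K$.

**Lemma 2.2** (locality): *Suppose that $K$ contains all entries of size at most $\ell_0$ and at most $Q$ others, where $2^{\ell_0}\ge2(Q+T)$. Consider a procedure that makes at most $T$ queries. Its acceptance probabilities under $\mathcal O|K$ and under $\mathcal O|(K\cup R)$ differ by at most*
$$\frac{4T|R|}{2^{\ell_0}}+\Pr_{\mathcal O|K}[\text{it makes a query in }Z(K,R)].$$

**Proof:** We couple the two executions query by query. Suppose that they have agreed so far, that no query was in $Z(K,R)$, and that no newly drawn value of $\mathsf{Gen}$ is a public key mentioned in $R$.

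If the next query is not in $Z(K,R)$, then it reads no entry of $R\setminus K$. For a query $\mathsf{Dec}(k,c)$, this is because $\mathsf{Gen}(k)$ is either in $K$ or was newly drawn. So the answer is determined in both executions or in neither.

In the latter case, a $\mathsf{Hash}$ answer is a fair bit in both. A permutation answer is uniform on a set of size at least $2^{\ell_0-1}$ in the first execution. In the second it is uniform on the same set with at most $|R|$ elements removed. The answers can thus be made equal except with probability $2|R|/2^{\ell_0}$. A new value of $\mathsf{Gen}$ is mentioned in $R$ with probability at most $2|R|/2^{\ell_0}$. Summing over the queries proves the lemma. ■

## 3 Information-Theoretic Tools

In this section logarithms are natural. We write $H$ for entropy, $I$ for mutual information and $\mathrm{KL}$ for divergence. The binary entropy and divergence functions are $h(\cdot)$ and $d(\cdot\|\cdot)$. A *subset of density $p$* contains each element independently with probability $p$. The *total correlation* of a random string $y$ on a set $W$ of coordinates is
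$$\mathrm{TC}(y_W)=\sum_{i\in W}H(y_i)-H(y_W).$$

### 3.1 Noisy Labels Remove Correlations

Let $M$ be even and let $y\in\{0,1\}^M$ be random. Consider *views* $V_0,\dots,V_{M/2}$, where $V_t$ determines a nonempty set $U_t\subseteq[M]$. The view $V_{t+1}$ contains:

- the view $V_t$;
- an index $i$ chosen uniformly from $U_t$ with fresh randomness;
- a copy $\tilde y_i$ of $y_i$, flipped independently with probability $\frac12-\gamma$;
- any further information at all.

Let $\mathrm{TC}_t(W)$ be the total correlation of $y_W$ under the conditional distribution given $V_t$.

**Lemma 3.1** (noisy pinning): *Let $W\subseteq[M]$ be an independent subset of density $q$, and suppose that $s=qM\ge4$. Then for some $t<M/2$,*
$$\mathrm E\big[\mathrm{TC}_t(W\cap U_t)\big]=O\!\left(\frac{s^2\ln^2s}{\gamma^2M}+\frac{\ln s}{s}\right).$$

**Proof:** We first compare a clean bit $Y$ with its noisy copy $\tilde Y$. Let $X$ be any variable such that the noise is independent of $(X,Y)$. Put $g=\Pr[Y=1]$ and $g'=\Pr[Y=1\mid X]$. Bounding divergence from above by $\chi^2$, and from below by Pinsker's inequality, gives
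$$I(Y;X)\le\frac{\mathrm{Var}(g')}{g(1-g)},\qquad I(\tilde Y;X)\ge8\gamma^2\,\mathrm{Var}(g').$$
Hence, whenever $\min(g,1-g)\ge v/2$,
$$I(Y;X)\le\frac{I(\tilde Y;X)}{2\gamma^2v}.\tag{1}$$

Define the *uncertainty* of coordinate $i$ at time $t$ as $\min_b\Pr[y_i=b\mid V_t]$. A *level* is a power of two $v\in[s^{-2},\frac12]$. Let $G_v(t)$ be the set of coordinates whose uncertainty was at most $v$ at some time up to $t$. This set is determined by $V_t$ and grows with $t$. Put
$$\Phi_v(t)=H\big(y_{W\cap G_v(t)}\mid V_t,W\big),\qquad D_v(t)=I\big(\tilde y_i\,;\,y_{W\cap G_v(t)}\mid V_t,W,i\big),$$
where $i$ is uniform in $U_t$.

Revealing $(i,\tilde y_i)$ lowers $\Phi_v(t)$ by $D_v(t)$, and further conditioning cannot raise it. A coordinate that enters $G_v$ has entropy at most $h(v)$ at that moment, and it lies in $W$ with probability $q$. Therefore
$$\Phi_v(t+1)\le\Phi_v(t)-D_v(t)+q\,h(v)\,\mathrm E\,|G_v(t+1)\setminus G_v(t)|,$$
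and likewise $\Phi_v(0)\le q\,h(v)\,\mathrm E|G_v(0)|$. Each coordinate enters at most once, so
$$\sum_{t<M/2}D_v(t)\le s\,h(v).\tag{2}$$

Now fix $V_t$ and order $U_t$ by increasing current uncertainty. By the chain rule, $\mathrm{TC}_t(W\cap U_t)$ is the sum, over $i\in W\cap U_t$, of the information between $y_i$ and the earlier coordinates of $W\cap U_t$.

If $i$ has uncertainty at most $s^{-2}$, its term is at most $h(s^{-2})$. Otherwise its uncertainty lies in $(v/2,v]$ for some level $v$, and all earlier coordinates belong to $G_v(t)$. The event $i\in W$ has probability $q$ and is independent of which earlier coordinates are in $W$. We apply Eq. (1), and then enlarge the set of earlier coordinates to $W\cap G_v(t)$. Since $q|U_t|\le s$, this gives
$$\mathrm E\big[\mathrm{TC}_t(W\cap U_t)\big]\le s\,h(s^{-2})+\sum_v\frac{s\,D_v(t)}{2\gamma^2v}.$$
By Eq. (2), the average of the right side over $t<M/2$ is at most
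$$s\,h(s^{-2})+\frac{s^2}{\gamma^2M}\sum_v\frac{h(v)}v.$$
There are $O(\ln s)$ levels, and each has $h(v)/v=O(\ln s)$. ■

### 3.2 Listing the Likely Queries

For the rest of the section, fix a set $U$ with $|U|\le M$. Let $p=4m/M$, and let $\lambda\ge8$ satisfy $\lambda p\le1$. Let $J$ and $S$ be independent subsets of $U$, of densities $p$ and $\lambda p$. Put
$$c=4+\frac{2\ln(16m)}{\ln\lambda}.$$
A *query rule* $\varphi$ is a randomized map from labeled subsets of $U$ to sequences of at most $T$ queries. For $y\in\{0,1\}^U$, the *weight* of a query $z$ is $\mathrm{wt}_y(z)=\Pr[z\in\varphi(J,y_J)]$.

**Lemma 3.2** (listing): *Let $\tau,\delta\in(0,1)$ and $\theta=(\tau^c/e)^{1/\delta}$. For every query rule there is a map $\Lambda$, from labeled subsets to lists of at most $T/\theta$ queries, such that for all $y$ and $z$ with $\mathrm{wt}_y(z)\ge\tau$,*
$$\Pr_S\big[z\notin\Lambda(S,y_S)\big]\le\delta.$$

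**Proof:** Given $(S,y_S)$, define a product distribution $\rho_S$ on labeled subsets as follows. Each $i\in S$ is included, with its true label, with probability $1/\lambda$. Each $i\notin S$ is included with label 0 with probability $1/(4M)$, and with label 1 with probability $1/(4M)$.

The *score* of $z$ is the probability that $\varphi$ produces $z$ on an input drawn from $\rho_S$. Let $\Lambda(S,y_S)$ consist of the queries with score at least $\theta$. The scores sum to at most $T$, which bounds the length of the list. By Markov's inequality, it suffices to prove that
$$\mathrm E_S\big[\ln(1/\mathrm{score}(z))\big]\le c\ln(1/\tau)+1.\tag{3}$$

Fix $y$ and $z$. Let $\pi$ be the distribution of $J$, let $F(J)=\Pr[z\in\varphi(J,y_J)\mid J]$, and let $\nu(J)=\pi(J)F(J)/\mathrm{wt}_y(z)$. Then
$$\mathrm{KL}(\nu\|\pi)+\mathrm E_\nu\ln(1/F)=\ln(1/\mathrm{wt}_y(z))\le\ln(1/\tau),\tag{4}$$
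and both terms on the left are nonnegative.

We draw $S$, and then construct a set $J^*$ one coordinate at a time. Let $p_i$ be the probability under $\nu$ that $i$ is included, given the earlier decisions, and let $r_i=p_i/p$.

- If $r_i\le\lambda$, include $i$ with probability $r_i/\lambda$ when $i\in S$, and never when $i\notin S$.
- If $r_i>\lambda$, include $i$ with probability $p_i$ regardless of $S$.

The event $i\in S$ is independent of the earlier decisions, so $J^*$ has distribution $\nu$. Let $\nu_S$ be the distribution of $(J^*,y_{J^*})$ given $S$. By Jensen's inequality,
$$\ln(1/\mathrm{score}(z))\le\mathrm{KL}(\nu_S\|\rho_S)+\mathrm E_{\nu_S}\ln(1/F).\tag{5}$$

We bound $\mathrm E_S\mathrm{KL}(\nu_S\|\rho_S)$ by the chain rule. Let $\psi(r)=r\ln r-r+1\ge0$, so that
$$d(a\|b)=b\,\psi\!\left(\frac ab\right)+(1-b)\,\psi\!\left(\frac{1-a}{1-b}\right).$$
In particular, $d(p_i\|p)\ge p\,\psi(r_i)$. We claim that, given the earlier decisions, coordinate $i$ contributes at most $c\,p\,\psi(r_i)+1/M$ in expectation.

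*Case 1: $r_i\le\lambda$.* The event $i\notin S$ contributes at most $-\ln(1-\frac1{2M})\le1/M$. The event $i\in S$ contributes
$$\lambda p\,d\!\left(\frac{r_i}\lambda\Big\|\frac1\lambda\right)\le p\,\psi(r_i)+\frac{p\,(r_i-1)^2}{\lambda-1}\le4p\,\psi(r_i).$$
The first inequality uses $\psi(u)\le(u-1)^2$. The second uses $\psi(r)\ge(r-1)^2/(2\lambda)$ on $[0,\lambda]$, which holds because $\psi''(r)=1/r$.

*Case 2: $r_i>\lambda$.* The event $i\in S$ contributes $\lambda p\,d(p_i\|1/\lambda)\le\lambda p\ln\lambda\le p_i\ln r_i$. The event $i\notin S$ contributes at most
$$p_i\ln(4Mp_i)+\frac1M=p_i\ln r_i+p_i\ln(16m)+\frac1M.$$
Since $\ln r_i>\ln\lambda>2$, we have $p\,\psi(r_i)\ge\frac12p_i\ln r_i$, and the claim follows.

Summing over $i$ gives $\mathrm E_S\mathrm{KL}(\nu_S\|\rho_S)\le c\,\mathrm{KL}(\nu\|\pi)+1$. Together with Eqs. (4) and (5), this proves Eq. (3). ■

### 3.3 Independent Labels Cannot Locate a Hidden Set

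For a random $y\in\{0,1\}^U$ and fixed $J$ and $S$, consider the statistical distance between the distribution of $(y_J,y_S)$ and the product of its two marginals. Let $\mathrm{dep}(y)$ be the expectation of this distance over $J$ and $S$. For disjoint sets we have $I(y_J;y_S)\le\mathrm{TC}(y_{J\cup S})$. Hence, by Pinsker's inequality,
$$\mathrm{dep}(y)\le\lambda p^2M+\sqrt{\mathrm E\,\mathrm{TC}(y_{J\cup S})}.\tag{6}$$

**Lemma 3.3** (hidden sets): *Let $\theta$ be as in Lemma 3.2 with $\tau=\delta/N$, and let $\sigma=\delta^2\theta/T^2$.*

1. *Let $Z$ be a set of at most $N$ queries, jointly distributed with $y$, such that $\Pr[z\in Z]\le\sigma$ for every $z$. Let $J$ and the coins of the query rule $\varphi$ be independent of $(y,Z)$. Then*
$$\Pr[\varphi(J,y_J)\text{ meets }Z]\le4\delta+\mathrm{dep}(y).$$
2. *For every function $g$ from labeled subsets to $[0,1]$, the variance of $\mathrm E_J\,g(J,y_J)$ is at most $\mathrm{dep}(y)$.*

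**Proof:** *Item 1.* Call $z$ *popular* if $\mathrm E_y\mathrm{wt}_y(z)\ge\delta\theta/T$. There are at most $T^2/(\delta\theta)$ popular queries. Suppose that $\varphi(J,y_J)$ meets $Z$, and let $z^*$ be its first query in $Z$. Draw $S$ independently. One of four events must occur.

- $\mathrm{wt}_y(z^*)<\delta/N$. By a union bound over $Z$, this has probability at most $\delta$.
- $\mathrm{wt}_y(z^*)\ge\delta/N$ and $z^*\notin\Lambda(S,y_S)$. Since $S$ is independent of $(y,z^*)$, Lemma 3.2 bounds the probability by $\delta$.
- $Z$ contains a popular query. This has probability at most $\sigma T^2/(\delta\theta)=\delta$.
- $\varphi(J,y_J)$ and $\Lambda(S,y_S)$ share an unpopular query. If the two sets were labeled by independent copies of $y$, this would have probability at most $(T/\theta)(\delta\theta/T)=\delta$. So it has probability at most $\delta+\mathrm{dep}(y)$.

*Item 2.* Obtain $J'$ by keeping each element of $S$ with probability $1/\lambda$, so that $J'$ is an independent copy of $J$. The variance equals the expectation, over $J$ and $J'$, of the covariance of $g(J,y_J)$ and $g(J',y_{J'})$. That covariance is at most the statistical distance in the definition of $\mathrm{dep}(y)$. ■

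## 4 The Simulation (Proof of Theorem 1.4)

We prove the theorem with $13\delta$ in place of $\delta$, where $1/\delta$ is an integer. By letting $A$ ignore some examples, we may assume that $m$ exceeds a constant depending on $\delta$. We assume that $T$ already accounts for the convention of Section 2.2. Only the finite part of $O$ of size at most $T$ is relevant, and we ignore the rest.

### 4.1 A Known Prior

A *prior* is a finitely supported distribution on pairs $(O,P)$ that gives each $O$ at most $2^\kappa$ times its probability under $\mathcal O$. Fix a prior. We construct a simulator whose error is at most $13\delta$ on average over this prior.

**Parameters.** Let $M$ be the least even integer above $C_0\lambda^2m^2\ln^2m/\gamma^2$, where $C_0=C_0(\delta)$ is sufficiently large. Let $p=4m/M$, and put
$$\Delta=\kappa+M(n+1)+1/\delta,\qquad w=\lceil\Delta/\delta^2\rceil,\qquad N=2wT.$$
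Take $\sigma$ from Lemma 3.3, and let $Q_0=\lceil N/(\delta\sigma)\rceil$. Let $\ell_0$ be the least integer with
$$2^{\ell_0}\ge2(MQ_0+T)+4wT^2/\delta.$$

**Trials.** The *pool* consists of $M$ independent examples $(x_i,y_i)$ from $P$. The simulator receives the pairs $(x_i,\tilde y_i)$, but it looks at the noisy labels one at a time, in a uniformly random order. Let $U_t$ be the set of indices whose labels it has not looked at after $t$ steps.

A *trial* at stage $t$ draws a subset $J\subseteq U_t$ of density $p$. If $|J|<m$, it rejects. Otherwise it runs $A$ on $m$ distinct random elements of $J$, in random order, with their *clean* labels.

For each $t$, imagine $w$ independent trials with the oracle $O$. Let $Z_t$ be the set of all queries that read, in $O$, an entry read by one of these trials. Then $|Z_t|\le N$. The simulator cannot perform the trials. However, since it knows the prior, it can compute conditional probabilities about them.

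**The simulator.** Its initial view consists of $x_1,\dots,x_M$ and all oracle entries of size at most $\ell_0$. Stage $t=0,\dots,M/2-1$ has two steps.

1. While some unasked query $z$ has $\Pr[z\in Z_t\mid\text{current view}]>\sigma$, ask the first such query. Stop after at most $Q_0$ repetitions. Call the resulting view $V_t$.
2. Add the next index and its noisy label to the view.

The simulator stops after Step 1 of a stage $t$ that we fix below. Let $K$ be the set of entries that it knows then. Let $a_K(y)$ be the acceptance probability of a trial with labels $y$ and an oracle drawn from $\mathcal O|K$. The output is $\mathrm E[a_K(y)\mid V_t]$, rounded to a multiple of $\delta$.

The number of queries is $O(4^{\ell_0})$. Since $c=O(\log m/\log\lambda)$, this is within the bound of the theorem.

**Choice of the stage.** The views satisfy the hypotheses of Lemma 3.1, because $V_t$ does not depend on the noise at indices in $U_t$. Apply the lemma with $q$ equal to the density of $J\cup S$, so that $4\lambda m\le s\le8\lambda m$. Let $\mathrm{dep}_t$ be the value of $\mathrm{dep}(y_{U_t})$ conditioned on $V_t$. By Eq. (6), for large enough $C_0$ and $m$ there is a stage $t$ with
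$$\mathrm E[\mathrm{dep}_t]\le\delta^2.\tag{7}$$
Fix this $t$. Let $Z$ be the set of queries in $Z_t$ that the simulator has not asked.

**Lemma 4.1** *A fresh trial with the true labels, and with an oracle drawn from $\mathcal O|K$, makes a query in $Z$ with probability at most $6\delta$.*

**Proof:** Each repetition in Step 1 finds a new element of $Z_t$ with conditional probability greater than $\sigma$. So the expected number of repetitions at stage $t$ is at most $N/\sigma$, and the limit $Q_0$ is reached with probability at most $\delta$.

Condition on a view $V_t$ in which the limit was not reached. Then $\Pr[z\in Z\mid V_t]\le\sigma$ for all $z$. A trial with an oracle drawn from $\mathcal O|K$ is a query rule determined by $V_t$, and its coins are independent of $(y,Z)$. By Item 1 of Lemma 3.3, it meets $Z$ with probability at most $4\delta+\mathrm{dep}_t$. Now average over $V_t$ and use Eq. (7). ■

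Let $\bar a$ be $\mathrm{acc}(O,P)$ rounded to a multiple of $\delta$.

**Lemma 4.2** $\ \mathrm E\,|\bar a-a_K(y)|\le10\delta$.

**Proof:** Let $\xi$ consist of the pool, the value $\bar a$, the noise and the random order. The last two are independent of $O$, the pool and $\bar a$. Hence
$$\mathrm E\,\mathrm{KL}\big(\mathrm{law}(O\mid\xi)\,\big\|\,\mathcal O\big)=\mathrm{KL}\big(\mathrm{law}(O)\,\big\|\,\mathcal O\big)+I(O;\xi)\le\Delta.$$

Given $\xi$, consider the process that first produces $V_t$ and then performs the $w$ trials that define $Z_t$. This process accesses $O$ only through queries. By data processing, the expected divergence between its record and the record that it would have with an oracle drawn from $\mathcal O$ is at most $\Delta$. By the chain rule, there is a $j\le w$ such that the $j$th trial contributes at most $\Delta/w\le\delta^2$ to this divergence.

Let $\mathcal F$ consist of $\xi$, $V_t$ and the records of the first $j-1$ trials. Let $R$ be the set of entries read by those trials. If the oracle were drawn from $\mathcal O$ independently of $\xi$, its distribution given $\mathcal F$ would be $\mathcal O|(K\cup R)$. Pinsker's inequality therefore gives
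$$\mathrm E\,\big|\Pr[\text{trial }j\text{ accepts}\mid\mathcal F]-a_{K\cup R}(y)\big|\le\delta.\tag{8}$$

Next, let $b$ be the acceptance probability of a trial given $O$, the pool and $U_t$. Given $(O,P)$, the examples indexed by $U_t$ are independent draws from $P$, and there are more than $M/2$ of them. So the event $|J|<m$ has probability at most $e^{-m/4}$.

Up to this error, $b$ is the average acceptance probability of $A^O$ over all $m$-tuples of distinct indices in $U_t$. That average has mean $\mathrm{acc}(O,P)$. Its variance is at most the probability that two random tuples intersect, which is at most $2m^2/M$. Hence $\mathrm E|b-\bar a|\le2\delta$. The value $\bar a$ is determined by $\mathcal F$, and $\Pr[\text{trial }j\text{ accepts}\mid\mathcal F]=\mathrm E[b\mid\mathcal F]$. Therefore
$$\mathrm E\,\big|\bar a-\Pr[\text{trial }j\text{ accepts}\mid\mathcal F]\big|\le2\delta.\tag{9}$$

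Finally, $K$ has at most $MQ_0$ entries of size above $\ell_0$. Also $|R|\le wT$ and $Z(K,R)\subseteq Z$. By Lemmas 2.2 and 4.1,
$$\mathrm E\,|a_{K\cup R}(y)-a_K(y)|\le\delta+6\delta.\tag{10}$$
Adding Eqs. (8), (9) and (10) proves the lemma. ■

By Item 2 of Lemma 3.3, the variance of $a_K(y)$ given $V_t$ is at most $\mathrm{dep}_t$. So Eq. (7) gives
$$\mathrm E\,\big|a_K(y)-\mathrm E[a_K(y)\mid V_t]\big|\le\delta.$$
With Lemma 4.2 and the two roundings, the expected error of the simulator is at most $13\delta$.

### 4.2 Removing the Prior

The bounds on the numbers of examples and queries do not depend on the prior. Let $\Sigma$ be the finite set of deterministic procedures that obey these bounds and output a multiple of $\delta$ in $[0,1]$.

Each prior gives a vector in $\mathbb R^\Sigma$, which lists the expected errors of these procedures. These vectors form a convex set, since a mixture of priors is a prior. By Section 4.1, each vector has a coordinate that is at most $13\delta$. So the set is disjoint from the open convex set in which all coordinates exceed $13\delta$.

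A hyperplane that separates the two sets has a nonnegative normal. Once normalized, this normal is a distribution on $\Sigma$ whose expected error is at most $13\delta$ under every prior. This distribution is our procedure.

Call $O$ *bad* if for some $P_O$ the procedure has expected error above $13\delta$ on $(O,P_O)$. Suppose that the bad oracles had probability at least $2^{-\kappa}$. Then choosing a random bad $O$, together with $P_O$, would be a prior with expected error above $13\delta$. This contradiction proves Theorem 1.4. ■

## 5 Proof of Theorem 1.1

Item 1 holds for every $B$, by Fact 2.1. For Item 2 we let $B$ carry out the computations of the simulators. Since learners may themselves query $B$, we define it in rounds.

**The oracle $B$.** Round $T=1,2,\dots$ defines $B$ on the strings that begin with $1^{T+1}0$. Strings that belong to no round are not in $B$. Thus $B$ is already fixed on all strings of length at most $T$ when round $T$ begins.

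In round $T$, consider every tuple consisting of:

- a machine $L$ of index at most $T$;
- integers $n,1/\epsilon,1/\gamma,m,\lambda\le T$, with $8\le\lambda\le m$;
- a point $x\in\{0,1\}^n$.

The tuple defines a test. The test runs $L^{O,B}(n,\epsilon)$ on its $m$ examples, evaluates the resulting hypothesis at $x$, and accepts if the value is 1. It rejects if all this takes more than $T$ steps. Since it consults only the fixed part of $B$, it is an $(n,m,T)$-test.

Apply Theorem 1.4 to this test, with $\delta=1/100$ and $\kappa=2T$. Let the resulting procedure *vote* 1 if its estimate exceeds $\frac12$, and 0 otherwise.

Given its examples and its history, the next move of the procedure is drawn from a distribution on $2^{O(T)}$ possible queries and votes. We sample the moves with a number of coins polynomial in $T$ and in the number of queries, so that the total statistical error is at most $1/100$. We store in $B$ the bits of the next move, as a function of the tuple, the examples, the history and the coins. This definition does not depend on $O$.

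Round $T$ has at most $T^62^T$ tuples. So the guarantee of Theorem 1.4 fails for one of them with probability at most $T^62^{-T}$. By the Borel–Cantelli Lemma, with probability 1 there is a $T_0$ such that it holds for all tuples in all rounds $T\ge T_0$. Fix such an $O$.

**The learner $L'$.** We may assume that $\alpha\le1$ and that $m=m(n,\epsilon)\ge8$. Let $\lambda=\max(8,\lceil m^{\alpha/3}\rceil)$. Choose $T=\mathrm{poly}(n,1/\epsilon,1/\gamma)$ larger than $T_0$, the index of $L$, the parameters, and the time needed to run $L$ and evaluate its hypothesis. Each procedure then uses $O(m^{2+\alpha}/\gamma^2)$ examples. With the help of $B$, it runs in time $T^{O(1/\alpha)}$.

The learner $L'$ draws $O(\log(1/\epsilon))$ independent noisy samples of this size, each with its own coins, and stores them in its hypothesis. On input $x$, the hypothesis runs the procedure for $x$ on each stored sample and returns the majority vote.

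**Its error.** Suppose that $L$ achieves error $\epsilon$ on a target $f$ under a distribution $D$. Call $x$ *hard* if the hypothesis of $L$ errs at $x$ with probability at least $0.4$. At a hard point, with probability at least $0.3$ that hypothesis both errs and has overall error at most $\epsilon$. Hence the hard points have measure at most $\epsilon/0.3$ under $D$.

At any other point, the acceptance probability of the test is more than $0.1$ away from $\frac12$, on the side of $f(x)$. By Markov's inequality, each vote is correct with probability at least $0.89$. With suitable constants, the majority is therefore wrong with probability at most $\epsilon/20$.

By Markov's inequality again, with probability at least $9/10$ the errors at these points have measure at most $\epsilon/2$. The total error is then at most $\epsilon/0.3+\epsilon/2<4\epsilon$. ■

## 6 Proof of Theorem 1.2

As in [DGR], half of the concept is pseudorandom, and the other half encodes the seed in a sparse set of ones. Let $k=\lceil d\log_2n\rceil$ and $\rho=2^{-k}$. Let $X_0$ be the set of $n$-bit strings that begin with 0, and split the other strings into nearly equal intervals $X_1,\dots,X_n$. For $s\in\{0,1\}^n$, define
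$$f_s(x)=\begin{cases}\mathsf{Hash}(s,x,0)&\text{if }x\in X_0,\\ s_j\wedge\mathsf{Hash}(s,x,1)\wedge\dots\wedge\mathsf{Hash}(s,x,k)&\text{if }x\in X_j,\ j\ge1.\end{cases}$$

*Item 1.* By a Chernoff bound and the Borel–Cantelli Lemma, with probability 1 the following holds for all large $n$. Whenever $s_j=1$, the function $f_s$ equals 1 on at least a $\rho/2$ fraction of $X_j$. The learner sets $s_j=1$ exactly when it sees a positive example in $X_j$. With $O(n\log n/\rho)$ examples it recovers $s$ with probability at least $9/10$.

*Item 2.* Fix a polynomial-time learner that uses $M\le n^{2d+1}/100\gamma^2$ noisy examples. Choose $O$ and $s$ at random, run the learner, and evaluate its hypothesis on $n$ random points of $X_0$.

Consider a second experiment, in which the labels are drawn independently of $O$. They are fair bits on $X_0$, and on $X_j$ they equal 1 with probability $\eta+2\gamma\rho s_j$. The two experiments can be coupled to agree unless a point repeats or a query $\mathsf{Hash}(s,\cdot,\cdot)$ is made. A repetition has probability $2^{-\Omega(n)}$.

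To bound the probability of such a query, consider a third experiment, in which labels outside $X_0$ equal 1 with probability $\eta$. Here $s$ is independent of the execution, so the query has probability at most $\mathrm{poly}(n)2^{-n}$. Since $\eta\ge\frac14$, the likelihood ratio of the second experiment to the third has second moment at most
$$\left(1+\frac{4\gamma^2\rho^2}{\eta(1-\eta)}\right)^M\le e^{22\gamma^2\rho^2M}\le e^{0.22n}.$$
By the Cauchy–Schwarz inequality, the query has probability $2^{-\Omega(n)}$ in the second experiment too.

It follows that the hypothesis is correct on at least $0.6n$ of the test points with probability only $2^{-\Omega(n)}$. A hypothesis with error at most $\frac18$ has error at most $\frac14$ on $X_0$, and so it passes this test with probability $1-o(1)$. Thus the learner produces such a hypothesis with probability $2^{-\Omega(n)}$, over $O$, $s$ and its own execution.

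By Markov's inequality and the Borel–Cantelli Lemma, with probability 1 over $O$ the learner fails on some $f_s$ for every large $n$. There are countably many choices of the learner, $d$ and $\gamma$, and the theorem follows. ■

## References

[AL88] D. Angluin and P. Laird. Learning from noisy examples. *Machine Learning*, 2(4):343–370, 1988.

[BHMS25] G. Blanc, Y. Huang, T. Malkin, and R. A. Servedio. Is nasty noise actually harder than malicious noise? arXiv:2511.09763, 2025.

[BKLST25] G. Blanc, C. Koch, J. Lange, C. Strassle, and L.-Y. Tan. Samplability makes learning easier. arXiv:2512.01276, 2025.

[BKST25] G. Blanc, C. Koch, C. Strassle, and L.-Y. Tan. Computational-statistical tradeoffs from NP-hardness. arXiv:2507.13222, 2025.

[BKW03] A. Blum, A. Kalai, and H. Wasserman. Noise-tolerant learning, the parity problem, and the statistical query model. *Journal of the ACM*, 50(4):506–519, 2003.

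[BM09] B. Barak and M. Mahmoody-Ghidary. Merkle puzzles are optimal. In *CRYPTO*, 2009.

[CDGS18] S. Coretti, Y. Dodis, S. Guo, and J. Steinberger. Random oracles and non-uniformity. In *EUROCRYPT*, 2018.

[DGR] S. E. Decatur, O. Goldreich, and D. Ron. Computational sample complexity. Full version of June 23, 1997. Extended abstract in *10th COLT*, 1997.

[DMR25] N. Döttling, A. Müller, and M. S. Rajasree. Separating pseudorandom codes from local oracles. In *TCC*, 2025.

[EM22] A. El Alaoui and A. Montanari. An information-theoretic view of stochastic localization. *IEEE Transactions on Information Theory*, 68(11), 2022.

[GGW25] S. Garg, S. Gunn, and M. Wang. Black-box crypto is useless for pseudorandom codes. In *TCC*, 2025.

[GKMRV00] Y. Gertner, S. Kannan, T. Malkin, O. Reingold, and M. Viswanathan. The relationship between public key encryption and oblivious transfer. In *41st FOCS*, 2000.

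[IR89] R. Impagliazzo and S. Rudich. Limits on the provable consequences of one-way permutations. In *21st STOC*, pages 44–61, 1989.

[Kea98] M. Kearns. Efficient noise-tolerant learning from statistical queries. *Journal of the ACM*, 45(6):983–1006, 1998.

[Lai88] P. D. Laird. *Learning from Good and Bad Data.* Kluwer, 1988.

[Mon08] A. Montanari. Estimating random variables from random sparse observations. *European Transactions on Telecommunications*, 19(4):385–403, 2008.

[MOS13] E. Mossel, K. Oleszkiewicz, and A. Sen. On reverse hypercontractivity. *Geometric and Functional Analysis*, 23(3):1062–1097, 2013.

[RT12] P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. In *23rd SODA*, 2012.

[RTV04] O. Reingold, L. Trevisan, and S. Vadhan. Notions of reducibility between cryptographic primitives. In *1st TCC*, 2004.

[Ser00] R. A. Servedio. Computational sample complexity and attribute-efficient learning. *Journal of Computer and System Sciences*, 60(1):161–178, 2000.

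[Unr07] D. Unruh. Random oracles and auxiliary input. In *CRYPTO*, 2007.
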